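\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\wA}{\widetilde A}
\newcommand{\wC}{\widetilde C}
\newcommand{\wV}{\widehat V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ot}{\overline\tau}
\newcommand{\ut}{\underline\tau}
\newcommand{\ok}{\overline\kappa}
\newcommand{\uk}{\underline\kappa}
\newcommand{\ks}{\kappa_{\rm sp}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{Two-sided bounds for the normwise condition number of the multidimensional total least squares problem with linear equality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
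\maketitle

\begin{abstract}
This paper studies the normwise condition number of the minimum Frobenius norm solution of the total least squares problem with $d$ right-hand sides and a linear equality constraint (TLSE). We make the usual assumptions: a constraint of full row rank, a singular value gap at the truncation index, and a full-rank block of singular vectors. Explicit Kronecker-product-free lower and upper bounds are given whose quotient is at most $2\min\{\sqrt d,\,1.1\sqrt L\}$. Here $L$ is of the order of a product of two logarithms, one measuring the gap and the other the coupling between the constraint and the data. The bounds hold for unique and for truncated solutions. The earlier bounds of Liu, Jia and Wei were two-sided only for unique solutions, with a quotient at least as large as the condition number of the constraint data. We also show that the order $\sqrt L$ is attained by the new bounds, and that any lower bound based on one scalar $x^TXy$ of the solution $X$ can lose a factor of order $L^{1/4}$.
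\end{abstract}

\section{Introduction}

Let $A\in\R^{q\times n}$ and $B\in\R^{q\times d}$ both be subject to error. The total least squares (TLS) method \cite{gv} seeks the smallest correction that makes $AX\approx B$ solvable. When $X$ must also satisfy exact linear relations, one obtains the multidimensional TLSE problem
\begin{equation}\label{tlse}
\min\|[E_A\quad E_B]\|_F\quad\mbox{subject to}\quad (A+E_A)X=B+E_B,\quad CX=D,
\end{equation}
where $C\in\R^{p\times n}$ has full row rank and $D\in\R^{p\times d}$. The case $d=1$ goes back to \cite{ddl}. The solution is read from a singular value decomposition (SVD) truncated at an index $k\le n-p$. The choice $k=n-p$ gives the unique solution, and a smaller $k$ gives the minimum Frobenius norm solution of a truncated problem.

For $d=1$ and a unique solution, the normwise condition number is well understood. Without constraints, Baboulin and Gratton \cite{bg} gave a closed formula, and Jia and Li \cite{jl} gave bounds that are accurate within a factor four. Liu and Jia \cite{lj} found a compact formula in the constrained case. Truncated solutions with $d=1$ and $p=0$ were treated in \cite{gti,mdb}.

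For $d>1$ and $p=0$, Zheng, Meng and Wei \cite{zmw} and Meng, Zheng and Wei \cite{mzw} derived Kronecker-product formulae and compact bounds. Their normwise upper bound is attained for special data, but it can exceed the condition number by an arbitrarily large factor.

The general problem (\ref{tlse}) was analyzed by Liu, Jia and Wei \cite{ljw}. They expressed the condition number $\kappa$ as the norm of a matrix with $nd$ rows. They also gave a compact upper bound and, for $k=n-p$, a lower bound; see (\ref{old}) below. They observed that the upper bound can be far too large, and recommended the power method instead. That method approaches $\kappa$ from below, and with a random start its accuracy is guaranteed in probability \cite{kw}.

We know of no earlier compact bounds that are provably close to $\kappa$ for every instance of (\ref{tlse}). Under the assumptions of \cite{ljw}, recalled in Section 2, we construct explicit numbers $\uk$ and $\ok$ with
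\begin{equation}\label{intro}
\uk\le\kappa\le\ok\le2\min\{\sqrt d,\ 1.1\sqrt L\}\,\uk,\qquad
L=\left\lceil\frac{\log(16\gamma)\log(84\,\omega)}{\pi^2}\right\rceil .
\end{equation}
Here $\gamma$ is an inverse relative gap and $\omega=(1+\|[A\ B][C\ D]^\dag\|_2)^2$. The factor $2.2\sqrt L$ involves neither the dimensions nor $\|X\|_2$. It is below $39$ whenever $\gamma$ and $\|[A\ B][C\ D]^\dag\|_2$ are at most $10^{16}$, and below $10$ if in addition $p=0$. The bound $\ok$ never exceeds the upper bound of \cite{ljw} when $k=n-p$, and never exceeds $\sqrt2$ times that bound otherwise. Section 4.2 shows that the order $\sqrt L$ is sharp for these bounds, and that no lower bound based on a scalar $x^TXy$ can achieve an absolute constant.

The proof splits the derivative into four pieces. Each piece is governed by a family of matrices built from one Cauchy matrix. The low-rank approximation of Beckermann and Townsend \cite{bt} places each family close to a space of dimension $L$, and a standard leverage-score argument then gives the factor $\sqrt L$.

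In what follows $N=n+d$ and $m=p+q$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $M^\dag$ for the Moore--Penrose inverse, ${\cal R}(M)$ for the range, and $\cond(M)=\|M\|\|M^\dag\|$. The symbol $[M_l]_l$ denotes the block row formed by the matrices or vectors $M_l$, the $e_j$ are coordinate vectors, and $\circ$ is the entrywise product. Logarithms are natural unless a base is shown.

\section{Preliminaries}

In this section we fix the setting, record some identities for the solution, and state the earlier results that we use or compare with.

\subsection{The minimum norm solution and its condition number}

Put $\wA=[A\ B]$ and $\wC=[C\ D]$, and assume $q\ge N-p$. We allow $p=0$, in which case all terms containing $\wC$ are omitted. Let $\wC=U_CS_CV_C^T$ be the skinny SVD. The SVD of $\wA$ restricted to the null space of $\wC$ gives an orthonormal basis $v_1,\dots,v_{N-p}$ of that space and orthonormal vectors $u_l$ such that
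\[
\wA v_l=\sigma_lu_l,\qquad \sigma_1\ge\dots\ge\sigma_{N-p}\ge0,\qquad \lambda_l:=\sigma_l^2 .
\]
Fix $1\le k\le n-p$, and let $\cJ_1=\{1,\dots,k\}$ and $\cJ_2=\{k+1,\dots,N-p\}$. For $b=1,2$ set $V_b=[v_l]_{l\in\cJ_b}$, $U_b=[u_l]_{l\in\cJ_b}$ and $\Sigma_b=\diag(\sigma_l)_{l\in\cJ_b}$. With $\wV=[V_C\ V_1]$, the matrix $[\wV\ V_2]$ is orthogonal. Let $V_{12}$ be the first $n$ rows of $V_2$ and $V_{22}$ the last $d$ rows. As in \cite{ljw}, we assume throughout that
\begin{equation}\label{ass}
\sigma_k>\sigma_{k+1},\qquad {\rm rank}(V_{22})=d .
\end{equation}
The minimum Frobenius norm TLSE solution is then $X=-V_{12}V_{22}^\dag$ \cite[Theorem 2.1 and Remark 2.1]{ljw}.

Let $\dot X$ be the derivative of $X$, with $k$ fixed, in the direction $\Delta=\left[\begin{smallmatrix}\Delta\wC\\ \Delta\wA\end{smallmatrix}\right]\in\R^{m\times N}$. Define
\[
\kappa=\max_{\|\Delta\|_F=1}\|\dot X\|_F,\qquad \ks=\max_{\|\Delta\|_F=1}\|\dot X\| .
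\]
Then $\kappa$ is the absolute normwise condition number $\kappa^{\rm abs}$ of \cite{ljw}. The relative one differs from it by an explicit scalar factor. The number $\ks\le\kappa$ is the largest condition number of a scalar $x^TXy$ with $\|x\|=\|y\|=1$. We shall use
\[
\rho=(1+\|X\|^2)^{1/2},\qquad T_1=[I_n\quad X],\qquad T_2=[0_{d\times n}\quad I_d+X^TX].
\]

\begin{lemma}\label{lem:T}
Let $P=V_2V_2^T$, $J=[0\ \ I_d]^T\in\R^{N\times d}$ and $\widetilde X=[X^T\ \ -I_d]^T$. Then

{\rm(a)} $\widetilde X=-PT_2^T$, $T_1PJ=0$ and $(T_1\wV)^T(T_1V_2)=0$;

{\rm(b)} $\|T_1\wV\|\le\rho$, $\|T_2V_2\|=\rho$, $\|T_1V_2\|\le1$ and $\|T_2\wV\|\le\rho^2$;

{\rm(c)} if $k=n-p$, then $T_1V_2=0$, and $T_1\wV$ and $T_2V_2$ are square with all singular values in $[1,\rho]$.
\end{lemma}

\begin{proof}
The definition of $X$ gives $\widetilde X=-PJ(J^TPJ)^{-1}$. Hence $I+X^TX=\widetilde X^T\widetilde X=(J^TPJ)^{-1}$ and $\widetilde X=-PT_2^T$. Also $T_1PJ=0$, because $T_1\widetilde X=0$.

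Let $z\in{\cal R}(V_2)$ and $x=T_1z$. The vector $\hat x=[x^T\ 0]^T=z+\widetilde XJ^Tz$ lies in ${\cal R}(V_2)$. So $X^Tx=\widetilde X^T\hat x=-T_2\hat x=0$. Therefore $T_1^Tx=\hat x$, which is orthogonal to ${\cal R}(\wV)$. This proves (a).

Part (b) follows from $\|T_1\|=\rho$, $\|T_2\|=\rho^2$ and
\[
(T_2V_2)(T_2V_2)^T=I+X^TX,\qquad T_1V_2=V_{12}(I-V_{22}^\dag V_{22}).
\]
If $k=n-p$, then $V_{22}$ is nonsingular. Thus $T_1V_2=0$ and $(T_1\wV)(T_1\wV)^T=I+XX^T$, which gives (c).
\end{proof}

\subsection{Known bounds and Zolotarev's rational function}

Let $\eta_k=\sqrt{\lambda_k+\lambda_{k+1}}/(\lambda_k-\lambda_{k+1})$. Theorem 4.4 of \cite{ljw} states that
\begin{equation}\label{old}
\kappa\le\rho^2\big(1+\|\wC^\dag\|+\|\wA\wC^\dag\|\big)\max\{1,\eta_k\}.
\end{equation}
For $k=n-p$ it also states the lower bound
\[
\frac{\max\{1,\eta_k\}}{\|\wV_{11}\|\,\|V_{22}\|\,(1+\|\wC\|+\|\wA\wC^\dag\wC\|)},
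\]
where $\wV_{11}$ consists of the first $n$ rows of $\wV$. Since $\|\wV_{11}\|$ and $\|V_{22}\|$ are at least $1/\rho$, the quotient of these two bounds is at least $\cond(\wC)$. It can also grow like $\rho^2$. Our estimates involve instead the logarithms of
\begin{equation}\label{go}
\gamma=\frac{\lambda_k-\lambda_{N-p}}{\lambda_k-\lambda_{k+1}}\ge1,\qquad \omega=(1+\|\wA\wC^\dag\|)^2 .
\end{equation}

\begin{lemma}[{\cite[Corollary 3.2, the bound following it, and Theorem 3.3]{bt}}]\label{lem:Z}
Let $\beta>1$ and let $L\ge1$ be an integer. There are real polynomials $\varphi,\psi$ of degree at most $L$, with $\varphi\ne0$ on $[1,\beta]$ and $\psi\ne0$ on $[-\beta,-1]$, such that
\[
\left|\frac{\psi(x)}{\varphi(x)}\,\frac{\varphi(y)}{\psi(y)}\right|\le4\exp\Big(-\frac{\pi^2L}{\log(4\beta)}\Big),\qquad x\in[1,\beta],\quad y\in[-\beta,-1].
\]
\end{lemma}

\section{Relation of the first order perturbation to a Cauchy matrix}

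The derivative of $X$ was obtained in \cite[Theorem 4.2]{ljw} as a limit of derivatives of weighted TLS solutions. We need the same linear map with its terms grouped differently, and we derive it directly. Put $Q=[-\wA\wC^\dag\ \ I_q]^T$ and define the $N\times m$ matrices
\begin{equation}\label{R}
R_l=\begin{cases}\displaystyle\sum_{j\in\cJ_2}\frac{\sigma_j\,v_j(Qu_j)^T}{\lambda_l-\lambda_j},&l\in\cJ_1,\\[14pt]
\displaystyle[\wC^\dag\ \ 0]+\sum_{i\in\cJ_1}\frac{\sigma_i\,v_i(Qu_i)^T}{\lambda_i-\lambda_l},&l\in\cJ_2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:der}
Under (\ref{ass}), $X$ is a real analytic function of the data near $(\wC,\wA)$. With $W_b=\sum_{l\in\cJ_b}R_l\Delta v_lv_l^T$,
\begin{equation}\label{der}
\dot X=T_1(W_2+W_1^T)T_2^T+T_1(W_1+W_2^T)T_2^T .
\end{equation}
The two terms on the right have orthogonal column spaces.
\end{theorem}

\begin{proof}
The projector $\Pi=I-\wC^\dag\wC$ is analytic in $\wC$. The matrices $P$ and $P_1=V_1V_1^T$ are spectral projectors of the symmetric matrix $\Pi\wA^T\wA\Pi-(I-\Pi)$ for isolated groups of eigenvalues. So they are analytic, and so is $\widetilde X=-PJ(J^TPJ)^{-1}$.

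Let $Y=V_1^T\dot PV_2$. Differentiating $P^2=P$, $P_1^2=P_1$ and $PP_1=0$ gives
\[
V_2^T\dot PV_2=0,\qquad V_1^T\dot P_1V_1=0,\qquad V_2^T\dot P_1V_1=-Y^T .
\]
Differentiating $\wC P=\wC P_1=0$ gives the components in ${\cal R}(V_C)$. Together these yield
\[
\dot PV_2=-\wC^\dag\Delta\wC\,V_2+V_1Y,\qquad \dot P_1V_1=-\wC^\dag\Delta\wC\,V_1-V_2Y^T .
\]
Next differentiate $(\wA P_1)^T(\wA P)=0$, and multiply by $V_1^T$ on the left and $V_2$ on the right. Since $\Delta\wA-\wA\wC^\dag\Delta\wC=Q^T\Delta$, we obtain
\[
(Q^T\Delta V_1-\wA V_2Y^T)^T\wA V_2+(\wA V_1)^T(Q^T\Delta V_2+\wA V_1Y)=0 .
\]
For $i\in\cJ_1$ and $j\in\cJ_2$ this reads
\[
v_i^T\dot Pv_j=-\frac{\sigma_i(Qu_i)^T\Delta v_j+\sigma_j(Qu_j)^T\Delta v_i}{\lambda_i-\lambda_j}.
\]
Hence $\dot PP=-(W_2+W_1^T)$, and $\dot P=\dot PP+(\dot PP)^T$.

Finally, differentiate $\widetilde X=-PJ(I+X^TX)$ and multiply by $T_1$. As $T_1PJ=0$, we get $\dot X=-T_1\dot PT_2^T$, which is (\ref{der}). The columns of $W_2+W_1^T$ lie in ${\cal R}(\wV)$, and those of $W_1+W_2^T$ lie in ${\cal R}(V_2)$. The last assertion therefore follows from Lemma \ref{lem:T}(a).
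\end{proof}

Let $\Gamma_1=[1/(\lambda_i-\lambda_{k+j})]_{i,j}$, where $i\le k$ and $j\le N-p-k$. Let $\Gamma$ be $\Gamma_1$ with $p$ rows of ones placed on top. With $S=\diag(S_C^{-1},\Sigma_1)$, formula (\ref{R}) becomes
\begin{equation}\label{fac}
R_i=V_2\Sigma_2\diag(\Gamma_1^Te_i)M_1,\qquad R_{k+j}=\wV S\diag(\Gamma e_j)M_2,
\end{equation}
where
\[
M_1=(QU_2)^T,\qquad M_2=\begin{bmatrix}I_p&0\\-U_1^T\wA\wC^\dag U_C&I_k\end{bmatrix}\begin{bmatrix}U_C^T&0\\0&U_1^T\end{bmatrix}.
\]
The singular values of $M_1$ lie in $[1,\sqrt\omega]$. The triangular factor of $M_2$ and its inverse have norm at most $\sqrt\omega$. Thus both matrices have full row rank, and
\begin{equation}\label{condM}
\cond(M_1)\le\omega,\qquad\cond(M_2)\le\omega .
\end{equation}

The next lemma applies the approximant from the proof of \cite[Theorem 2.1]{bt}, with the constraint rows treated as nodes at infinity. The product form of its error is essential in Section 4.

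\begin{lemma}\label{lem:C}
Let $0<\epsilon<1$ and $L=\lceil\pi^{-2}\log(16\gamma)\log(4/\epsilon)\rceil$. There are real vectors $\xi,\xi'$ with $\|\xi\|_\infty\|\xi'\|_\infty\le\epsilon$ such that $\Gamma-\diag(\xi)\Gamma\diag(\xi')$ has rank at most $L$.
\end{lemma}

\begin{proof}
Put $t_l=(2\lambda_l-\lambda_k-\lambda_{k+1})/(\lambda_k-\lambda_{k+1})$. Then $t_l\ge1$ on $\cJ_1$ and $1-2\gamma\le t_l\le-1$ on $\cJ_2$. Let $\beta=4\gamma$ and $z(t)=(\beta t+1)/(\beta+t)$. This function increases for $t>-\beta$, fixes $\pm1$, tends to $\beta$ at infinity, and satisfies $z(-\beta/2)>-\beta$. Define
\[
x_i=\beta\ \ (i\le p),\qquad x_{p+i}=z(t_i)\in[1,\beta],\qquad y_j=z(t_{k+j})\in[-\beta,-1].
\]
The identities
\[
z(t)-z(t')=\frac{(\beta^2-1)(t-t')}{(\beta+t)(\beta+t')},\qquad \beta-z(t')=\frac{\beta^2-1}{\beta+t'}
\]
show that $\Gamma_{ij}=\alpha_i\alpha_j'/(x_i-y_j)$ for suitable scalars $\alpha_i,\alpha'_j$. Take $\varphi,\psi$ from Lemma \ref{lem:Z}, and set $\xi_i=\psi(x_i)/\varphi(x_i)$ and $\xi_j'=\varphi(y_j)/\psi(y_j)$. Then $|\xi_i\xi'_j|\le\epsilon$, and
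\begin{equation}\label{bez}
\Gamma_{ij}(1-\xi_i\xi'_j)=\frac{\alpha_i}{\varphi(x_i)}\cdot\frac{\varphi(x_i)\psi(y_j)-\psi(x_i)\varphi(y_j)}{x_i-y_j}\cdot\frac{\alpha'_j}{\psi(y_j)} .
\end{equation}
The middle factor is a polynomial of degree less than $L$ in each of $x_i$ and $y_j$. This gives the rank bound.
\end{proof}

\section{Bounds for the condition number of TLSE}

\subsection{Two-sided bounds}

Consider a finite family of pairs $(\Phi_l,g_l)$, with matrices $\Phi_l$ of a common size having $h$ rows and vectors $g_l\in\R^{h'}$. Associate with it the linear map
\[
\cT(w)=\sum_l\Phi_lw_lg_l^T,\qquad w=(w_l)_l,\quad \|w\|^2=\sum_l\|w_l\|^2 .
\]
Let $\|\cT\|_{\to F}$ and $\|\cT\|_{\to2}$ be the maxima of $\|\cT(w)\|_F$ and $\|\cT(w)\|$ over $\|w\|=1$. Define
\begin{equation}\label{up}
\ot'=\big\|\,[\,\|\Phi_l\|\,g_l\,]_l\big\|,\qquad \ot''=\big\|\,[\,\|g_l\|\,\Phi_l\,]_l\big\|,\qquad \ot=\min\{\ot',\ot''\}.
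\end{equation}
Let $y_*$ and $x_*$ be dominant unit left singular vectors of the first and second block rows in (\ref{up}), respectively, and define
\begin{equation}\label{low}
\ut'=\big\|\,[\,(y_*^Tg_l)\,\Phi_l\,]_l\big\|,\qquad \ut''=\big\|\,[\,\|\Phi_l^Tx_*\|\,g_l\,]_l\big\|,\qquad \ut=\max\{\ut',\ut''\}.
\end{equation}

\begin{lemma}\label{lem:fam}
We have $\ut\le\|\cT\|_{\to2}\le\|\cT\|_{\to F}\le\ot\le\sqrt{\min\{h,h'\}}\;\ut$.
\end{lemma}

\begin{proof}
The adjoint is $\cT^*(Z)=(\Phi_l^TZg_l)_l$. Its squared norm is bounded by each of
\[
\sum_l\|\Phi_l\|^2\|Zg_l\|^2\le(\ot')^2\|Z\|_F^2,\qquad \sum_l\|g_l\|^2\|\Phi_l^TZ\|_F^2\le(\ot'')^2\|Z\|_F^2 .
\]
Hence $\|\cT\|_{\to F}\le\ot$. Taking $Z=xy^T$ gives
\begin{equation}\label{rank1}
\|\cT\|_{\to2}^2=\max_{\|x\|=\|y\|=1}\sum_l\|\Phi_l^Tx\|^2(y^Tg_l)^2 .
\end{equation}
Fixing $y=y_*$ in this maximum gives $(\ut')^2$, and fixing $x=x_*$ gives $(\ut'')^2$. So $\ut\le\|\cT\|_{\to2}$. Finally,
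\begin{equation}\label{sumsq}
(\ot')^2=\sum_l(y_*^Tg_l)^2\|\Phi_l\|^2,\qquad (\ot'')^2=\sum_l\|\Phi_l^Tx_*\|^2\|g_l\|^2 .
\end{equation}
These sums are at most the squared Frobenius norms of the two block rows in (\ref{low}), which have $h$ and $h'$ rows. Therefore $\ot'\le\sqrt h\,\ut'$ and $\ot''\le\sqrt{h'}\,\ut''$.
\end{proof}

For families of the form (\ref{fac}), the dimension in this lemma can be replaced by an approximate rank.

\begin{lemma}\label{lem:lev}
Let $\Phi_l=F\diag(\Theta e_l)M$, and suppose that $\widetilde\Theta=\Theta-\diag(\xi)\Theta\diag(\xi')$ has rank at most $L$. Assume that either $M$ has full row rank and $\cond(M)\le\chi$, or $F$ has full column rank and $\cond(F)\le\chi$. If $\chi\|\xi\|_\infty\|\xi'\|_\infty\le\delta<1$, then for all real weights $t_l$,
\begin{equation}\label{lev}
\Big(\sum_lt_l^2\|\Phi_l\|^2\Big)^{1/2}\le\frac{1+\delta}{1-\delta}\sqrt L\;\big\|[t_l\Phi_l]_l\big\| .
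\end{equation}
In particular, $\ot'\le\frac{1+\delta}{1-\delta}\sqrt L\,\ut'$.
\end{lemma}

\begin{proof}
Put $\widetilde\Phi_l=F\diag(\widetilde\Theta e_l)M$. In the first case $\widetilde\Phi_l=\Phi_l(I-\xi'_l\Xi)$ with $\Xi=M^\dag\diag(\xi)M$. In the second case $\widetilde\Phi_l=(I-\xi'_l\Xi)\Phi_l$ with $\Xi=F\diag(\xi)F^\dag$. In both cases $\|\xi'\|_\infty\|\Xi\|\le\delta$, and $\Xi$ does not depend on $l$. Hence
\begin{equation}\label{rel}
\|\widetilde\Phi_l-\Phi_l\|\le\delta\|\Phi_l\|,\qquad \big\|[t_l\widetilde\Phi_l]_l\big\|\le(1+\delta)\big\|[t_l\Phi_l]_l\big\| .
\end{equation}

The matrices $t_l\widetilde\Phi_l$ span a space of some dimension $L'\le L$. We may therefore write $t_l\widetilde\Phi_l=\sum_{i=1}^{L'}o_{li}\Psi_i$, where the matrix $(o_{li})$ has orthonormal columns. Then $\sum_lt_l^2\widetilde\Phi_l\widetilde\Phi_l^T=\sum_i\Psi_i\Psi_i^T$, so $\|[\Psi_i]_i\|=\|[t_l\widetilde\Phi_l]_l\|$. Moreover,
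\[
\|t_l\widetilde\Phi_l\|^2\le\big\|[\Psi_i]_i\big\|^2\sum_io_{li}^2 .
\]
Summing over $l$ gives $\sum_lt_l^2\|\widetilde\Phi_l\|^2\le L\,\|[t_l\widetilde\Phi_l]_l\|^2$. With (\ref{rel}) this proves (\ref{lev}). For the last claim take $t_l=y_*^Tg_l$ and use (\ref{sumsq}).
\end{proof}

We now return to the TLSE problem. For $a,b\in\{1,2\}$, let $\cT_{ab}$, $\ot_{ab}$ and $\ut_{ab}$ be the map and the numbers (\ref{up})--(\ref{low}) of the family
\begin{equation}\label{four}
\Phi_l=T_aR_l,\qquad g_l=T_{3-a}v_l,\qquad l\in\cJ_b .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (\ref{ass}), and let $s$ be the number of distinct values among $\sigma_{k+1},\dots,\sigma_{N-p}$. With $\gamma$ and $\omega$ from (\ref{go}), put
\[
L=\left\lceil\frac{\log(16\gamma)\log(84\,\omega)}{\pi^2}\right\rceil,\qquad \nu=\min\{\sqrt d,\ \sqrt s,\ 1.1\sqrt L\},
\]
\[
\uk=\max_{a,b}\ut_{ab},\qquad \ok=\Big(\sum_{a,b}\ot_{ab}^{\,2}\Big)^{1/2}.
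\]
Then
\begin{equation}\label{main}
\uk\le\ks\le\kappa\le\ok\le2\nu\,\uk .
\end{equation}
If $k=n-p$, then $\ot_{11}=\ot_{22}=0$, the factor $2$ may be replaced by $\sqrt2$, and $\omega$ may be replaced by $\min\{\omega,\rho\}$.
\end{theorem}

\begin{proof}
Evaluate each $\cT_{ab}$ at $w_l=\Delta v_l$, $l\in\cJ_b$. Its value is $Z_{ab}=T_aW_bT_{3-a}^T$, and its argument has norm $\|\Delta V_b\|_F$. By Theorem \ref{thm:der},
\begin{equation}\label{split}
\dot X=(Z_{12}+Z_{21}^T)+(Z_{11}+Z_{22}^T),
\end{equation}
and the two brackets have orthogonal column spaces.

\emph{Upper bound.} Lemma \ref{lem:fam} gives
\[
\|\dot X\|_F^2\le\big(\ot_{12}\|\Delta V_2\|_F+\ot_{21}\|\Delta V_1\|_F\big)^2+\big(\ot_{11}\|\Delta V_1\|_F+\ot_{22}\|\Delta V_2\|_F\big)^2 .
\]
By the Cauchy--Schwarz inequality, this is at most $\ok^2\|\Delta\|_F^2$.

\emph{Lower bound.} Fix $b$. Given $w$, take $\Delta=\sum_{l\in\cJ_b}w_lv_l^T$, so that $\|\Delta\|_F=\|w\|$ and $W_{3-b}=0$. The brackets in (\ref{split}) then reduce to $Z_{1b}$ and $Z_{2b}^T$, in some order. Each is obtained from $\dot X$ by an orthogonal projection on the left, so its spectral norm is at most $\|\dot X\|$. Hence $\ut_{ab}\le\|\cT_{ab}\|_{\to2}\le\ks$ for $a=1,2$.

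\emph{The quotient.} It suffices to prove $\ot_{ab}\le\nu\,\ut_{ab}$. In each family (\ref{four}), either $\Phi_l$ or $g_l$ has $d$ rows. So Lemma \ref{lem:fam} gives the factor $\sqrt d$.

By (\ref{fac}), each family has the form required in Lemma \ref{lem:lev}, with $M=M_b$. Here $\Theta=\Gamma_1^T$ for $b=1$ and $\Theta=\Gamma$ for $b=2$. Since $\Gamma$ has at most $s$ distinct columns, both matrices have rank at most $s$. The choice $\xi=0$, $\delta=0$ therefore gives the factor $\sqrt s$.

Now apply Lemma \ref{lem:C} with $\epsilon=1/(21\omega)$. For $b=1$, delete the first $p$ rows and transpose, which exchanges the roles of $\xi$ and $\xi'$. By (\ref{condM}), Lemma \ref{lem:lev} applies with $\chi=\omega$ and $\delta=1/21$. This gives the factor $1.1\sqrt L$ and proves (\ref{main}).

Finally let $k=n-p$. Then $T_1V_2=0$, so $\ot_{11}=\ot_{22}=0$ and only two families remain. Diagonal matrices commute, so in (\ref{fac}) we may move $S$ and $\Sigma_2$ into the right factor. The left factors of the two families are then $T_1\wV$ and $T_2V_2$. By Lemma \ref{lem:T}(c), the second alternative of Lemma \ref{lem:lev} applies with $\chi=\rho$. Thus $\rho$ may be used in place of $\omega$.
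\end{proof}

The following corollary compares $\ok$ with the earlier upper bound.

\begin{corollary}\label{cor:old}
Under (\ref{ass}),
\[
\ok\le\sqrt2\,\rho^2\Big(\|\wC^\dag\|+\eta_k\sqrt{1+\|\wA\wC^\dag\|^2}\Big),
\]
and the factor $\sqrt2$ can be dropped if $k=n-p$. In particular, $\ok$ is at most $\sqrt2$ times the right side of (\ref{old}), and at most that right side itself if $k=n-p$.
\end{corollary}

\begin{proof}
Let $r_b=\max_{l\in\cJ_b}\|R_l\|$. The range of $R_l$ lies in ${\cal R}(V_2)$ for $l\in\cJ_1$ and in ${\cal R}(\wV)$ for $l\in\cJ_2$. So Lemma \ref{lem:T}(b) gives
\[
\ot_{ab}\le\max_l\|\Phi_l\|\,\big\|[g_l]_l\big\|\le\rho^2r_b .
\]
From (\ref{R}),
\[
r_1\le\frac{\|Q\|\sigma_{k+1}}{\lambda_k-\lambda_{k+1}},\qquad r_2\le\|\wC^\dag\|+\frac{\|Q\|\sigma_k}{\lambda_k-\lambda_{k+1}} .
\]
Thus $(r_1^2+r_2^2)^{1/2}\le\|\wC^\dag\|+\|Q\|\eta_k$, where $\|Q\|^2=1+\|\wA\wC^\dag\|^2$. There are two families for each $b$, and only one if $k=n-p$.
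\end{proof}

\begin{remark}
If the discarded singular values are all equal, as in the classical case of a multiple smallest singular value, then $\nu=1$. If $k=n-p$ and $\sigma_{k+1}=0$, only one family is nonzero, and $\uk=\kappa=\ok$. The case $k=0$ was excluded only so that $\gamma$ is defined. There $\cJ_1$ is empty and all $R_l$ are equal, and the proof gives (\ref{main}) with $\nu=1$. For $\gamma\le10^{16}$ and $\|\wA\wC^\dag\|\le10^{16}$ we have $L\le314$ and $2\nu<39$. If in addition $p=0$, then $L\le18$ and $2\nu<10$.
\end{remark}

\begin{remark}
No matrix of order $nd$ is needed. For $\Phi_l=F\diag(\Theta e_l)M$,
\[
\sum_lt_l^2\Phi_l\Phi_l^T=F\big((\Theta\diag(t_l^2)\Theta^T)\circ(MM^T)\big)F^T .
\]
Once $MM^T$ is formed, everything except the numbers $\|\Phi_l\|$ takes $O(1)$ products and symmetric eigenproblems of order at most $N$. The numbers $\|\Phi_l\|$ take at most $2N$ further eigenproblems of that order.

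In exact arithmetic, and given $\varphi$ and $\psi$, the last count can be replaced by $O(L\log N)$. By (\ref{bez}), $\widetilde\Phi_l$ is a known multiple of the value of a matrix polynomial $\Psi(z)$ of degree less than $L$. For $e=\lceil\log_2N\rceil$, the polynomial ${\rm tr}\big((\Psi(z)\Psi(z)^T)^e\big)$ is determined by $2eL$ values. Its $2e$-th root lies between $\|\Psi(z)\|$ and $\sqrt2\|\Psi(z)\|$. By (\ref{rel}), interpolation thus gives numbers between $\|\Phi_l\|$ and $1.6\|\Phi_l\|$. Using them in (\ref{up}) keeps all bounds valid and multiplies $2\nu$ by at most $1.6$, because (\ref{lev}) holds for arbitrary weights. We make no claim about rounding errors in this variant.
\end{remark}

\subsection{Sharpness of the logarithmic factor}

We first show that any family of unit vectors can be imitated by a TLSE problem with a single constraint.

\begin{lemma}\label{lem:real}
Let $h_1,h_2$ be positive integers and $1\le K\le h_1h_2$. Let $f_1,\dots,f_K\in\R^{n_0}$ and $g_1,\dots,g_K\in\R^{d_0}$ be unit vectors. Let $\cT_0$ and $\ot_0$ be the map and the bound (\ref{up}) of the family $(f_l,g_l)$. Then there is a TLSE problem satisfying (\ref{ass}) with
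\begin{equation}\label{class}
p=1,\qquad k=n-1,\qquad \gamma\le e^{h_1},\qquad \|\wA\wC^\dag\|\le20(h_1h_2)^2e^{\pi^2h_2},
\end{equation}
and a number $c>0$, such that $c\kappa$, $c\ks$ and $c\ok$ are within $1/8$ of $\|\cT_0\|_{\to F}$, $\|\cT_0\|_{\to2}$ and $\ot_0$, respectively.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $z_l=e^{l/h_2}\in[1,e^{h_1}]$ for $l\le K$, and
\[
H_{ij}=\frac{\sqrt{z_iz_j}}{z_i+z_j}=\frac1{2\cosh((i-j)/(2h_2))}.
\]
The matrix $H$ is symmetric Toeplitz. The Fourier transform of $1/(2\cosh(x/2))$ is $\pi/\cosh(\pi t)$. By Poisson summation, the symbol of $H$ at $|\phi|\le\pi$ is
\[
\sum_{j\in\mathbb Z}\frac{\pi h_2}{\cosh(\pi h_2(\phi+2\pi j))}\ge e^{-\pi^2h_2}.
\]
Hence $H$ is positive definite and $\|H^{-1}\|\le\Lambda:=e^{\pi^2h_2}$. Put
\[
F=[f_l]_lH^{-1}\diag(\sqrt{z_l}),\qquad G=[g_l]_l\diag(\sqrt{z_l}).
\]
For a large parameter $\theta$, take $n=1+d_0+K$, $d=K+n_0$, $k=n-1$, $q=N-1$, and
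\[
X=\begin{bmatrix}0&0\\ \theta^2G&0\\0&\theta F^T\end{bmatrix},
\]
where the first block row has one row. Define the orthogonal matrix $[\wV\ V_2]$ by
\[
\wV=[v_0\ v_1\cdots v_k]=T_1^T(I+XX^T)^{-1/2},\qquad V_2=\begin{bmatrix}-X\\ I\end{bmatrix}(I+X^TX)^{-1/2}.
\]
Then $v_0=e_1$ and $-V_{12}V_{22}^{-1}=X$.

Let $\sigma_0^2=2e^{h_1}$. Choose $\sigma_l=\theta^2$ for $1\le l\le d_0$, and
\[
\lambda_{d_0+i}=\sigma_0^2+z_i,\qquad \lambda_{k+i}=\sigma_0^2-z_i\qquad(1\le i\le K).
\]
Set the last $n_0$ values $\lambda_l$ equal to $\sigma_0^2-z_K$. The order within $\cJ_1$ is immaterial. Let $\mu=20K^{3/2}\Lambda$. Define $\zeta\in\R^q$ by $\zeta_{d_0+i}=\mu\sigma_0/\sigma_{d_0+i}$ for $1\le i\le K$, with zeros elsewhere. The data are
\[
\wC=v_0^T,\qquad \wA=\zeta v_0^T+\sum_{l=1}^{N-1}\sigma_le_lv_l^T .
\]
Then $\wA\wC^\dag=\zeta$ has norm at most $\mu\sqrt K$. For large $\theta$, (\ref{ass}) holds and $\gamma=(z_1+z_K)/(2z_1)\le e^{h_1}$. This gives (\ref{class}).

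\emph{The limit $\theta\to\infty$.} Only the families $(a,b)=(1,2)$ and $(2,1)$ contribute, and
\begin{align*}
T_1\wV&=\diag\big(1,\ (I+\theta^4GG^T)^{1/2},\ (I+\theta^2F^TF)^{1/2}\big),\\
T_2V_2&=\diag\big((I+\theta^4G^TG)^{1/2},\ (I+\theta^2FF^T)^{1/2}\big).
\end{align*}
Let $l\in\cJ_2$. In (\ref{R}), the term $[\wC^\dag\ 0]$ and the terms with $i\le d_0$ contribute $O(1)$ to $T_1R_l$. So $\theta^{-1}T_1R_l$ converges, and only the terms with $i>d_0$ survive. Also $\theta^{-2}T_2v_l$ converges, with limit zero for the last $n_0$ indices. Now let $l\in\cJ_1$. If $l\le d_0$, then $\|T_2R_l\|\|T_1v_l\|=O(1)$. Otherwise $\theta^{-2}T_2R_l$ and $\theta^{-1}T_1v_l$ converge.

The limits contain the left factors $(F^TF)^{1/2}$ and $(G^TG)^{1/2}$. Replacing these by $F$ and $G$ changes none of the norms involved. Consequently $\theta^{-3}\kappa$, $\theta^{-3}\ks$ and $\theta^{-3}\ok$ converge to the values computed from the two families
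\begin{align*}
&\Big(F\diag\Big(\frac{\sigma_{d_0+i}}{z_i+z_j}\Big)_{i}\,[-\hat\zeta\ \ I_K],\ \ Ge_j\Big)_{j\le K},\\
&\Big(G\diag\Big(\frac{\sigma_{k+j}}{z_i+z_j}\Big)_{j},\ \ Fe_i\Big)_{i\le K}.
\end{align*}
Here $\hat\zeta$ consists of the $K$ nonzero entries of $\zeta$, and zero columns have been dropped.

\emph{The dominant part.} In the first family, move the scalar $\sqrt{z_j}$ from the vector to the matrix. The $j$-th pair becomes
\[
\big([-\mu\sigma_0f_j\ \ E_j],\ g_j\big),\qquad E_j=[f_l]_lH^{-1}\diag(\sigma_{d_0+i}H_{ij})_i .
\]
Since $H_{ij}\le1/2$ and $\sigma_{d_0+i}\le2\sigma_0$, we have $\|E_j\|\le\sqrt K\Lambda\sigma_0$. In the same way, the product of the norms of the two members of each pair in the second family is at most $K\Lambda\sigma_0$.

By Lemma \ref{lem:fam} and the triangle inequality, changing the matrices of a family by $E_l$ changes each of $\|\cT\|_{\to F}$, $\|\cT\|_{\to2}$, $\ot'$ and $\ot''$ by at most $(\sum_l\|E_l\|^2\|g_l\|^2)^{1/2}$. So discarding the $E_j$ and the whole second family changes each of the three limits by at most
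\[
K\Lambda\sigma_0+K^{3/2}\Lambda\sigma_0\le\mu\sigma_0/10 .
\]
What remains is the family $(-\mu\sigma_0f_j,g_j)$. The assertion follows with $c=1/(\theta^3\mu\sigma_0)$ and $\theta$ sufficiently large.
\end{proof}

Part (b) below uses the four-wise independent sign vectors that come from BCH codes; see \cite{abi}. The underlying gap between rank-one and general test matrices is familiar from quantum information theory.

\begin{theorem}\label{thm:sharp}
Let $h_1,h_2$ be positive integers with $h_1h_2\ge4$. Among the TLSE problems satisfying (\ref{ass}) and (\ref{class}) there are

{\rm(a)} a problem with $\ok\ge0.4\,(h_1h_2)^{1/2}\,\kappa$;

{\rm(b)} a problem with $\kappa\ge0.3\,(h_1h_2)^{1/4}\,\ks$.

If $h_2\ge\log h_1$, then $L=O(h_1h_2)$ for these problems, with an absolute constant.
\end{theorem}

\begin{proof}
(a) Let $K'=\lfloor h_1h_2/2\rfloor\ge h_1h_2/3$. Take the $2K'$ pairs $(e_1,e_{j+1})$ and $(e_{j+1},e_1)$, $1\le j\le K'$. The matrices $f_lg_l^T$ are orthonormal, so $\|\cT_0\|_{\to F}=1$. The vector $e_1$ occurs $K'$ times among the $f_l$ and $K'$ times among the $g_l$, so $\ot_0\ge\sqrt{K'}$. Lemma \ref{lem:real} gives
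\[
\ok/\kappa\ge(\sqrt{K'}-1/8)/(9/8)\ge\tfrac79\sqrt{K'}\ge0.4\sqrt{h_1h_2}.
\]

(b) Let $d_0\ge2$ be the largest power of two with $d_0^2\le h_1h_2$. Let $\mathbb F$ be the field with $d_0$ elements, and ${\rm Tr}$ its trace onto $\mathbb F_2$. For the $K=d_0^2$ indices $l=(\alpha,\beta)\in\mathbb F^2$, put
\[
f_l=g_l=d_0^{-1/2}\big((-1)^{{\rm Tr}(\alpha t+\beta t^3)}\big)_{t\in\mathbb F}.
\]
By orthogonality of characters, $\sum_l(f_l^Tx)^4$ is the sum of $x_{t_1}x_{t_2}x_{t_3}x_{t_4}$ over all quadruples with $\sum t_i=\sum t_i^3=0$. If $t_4=t_1+t_2+t_3$, then $\sum t_i^3=(t_1+t_2)(t_1+t_3)(t_2+t_3)$. So these quadruples split into two equal pairs, and the sum is at most $3\|x\|^4$. By (\ref{rank1}) and the Cauchy--Schwarz inequality, $\|\cT_0\|_{\to2}\le\sqrt3$.

On the other hand, the choice $w_l=1/d_0$ has $\|w\|=1$. It gives a $d_0\times d_0$ matrix $\cT_0(w)$ with trace $d_0$. Thus $\|\cT_0\|_{\to F}\ge\sqrt{d_0}$. Since $d_0>\sqrt{h_1h_2}/2$, Lemma \ref{lem:real} gives
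\[
\kappa/\ks\ge(\sqrt{d_0}-1/8)/(\sqrt3+1/8)\ge0.3\,(h_1h_2)^{1/4}.
\]

Finally, (\ref{class}) implies $\log(16\gamma)=O(h_1)$ and $\log(84\,\omega)=O(h_2+\log h_1)$, which gives the last assertion.
\end{proof}

\begin{remark}
By (a), the order $\sqrt L$ in Theorem \ref{thm:main} cannot be lowered for the bound $\ok$, and both logarithms in $L$ are needed. Part (b) is not specific to our formulae. The sensitivity of any scalar $x^TXy$ with unit vectors $x,y$ is at most $\ks$. So every lower bound obtained from such a scalar, however $x$ and $y$ are chosen, loses a factor of order $L^{1/4}$ on some problems.
\end{remark}

\section{Examples}

The following two examples can be evaluated by hand. They show two separate ways in which (\ref{old}) overestimates $\kappa$.

\emph{Example 1.} Let $p=d=k=1$, $n=2$, $0<\epsilon<1$, and
\[
\wC=[\epsilon\ \ 0\ \ 0],\qquad \wA=\begin{bmatrix}0&1+\epsilon&0\\0&0&1\end{bmatrix}.
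\]
Then $X=0$, and Theorem \ref{thm:der} gives
\[
\dot X=\left[\frac{\Delta\wC_{13}}{\epsilon},\ \ \frac{(1+\epsilon)\Delta\wA_{13}+\Delta\wA_{22}}{\epsilon(2+\epsilon)}\right]^T .
\]
Hence $\uk=\kappa=1/\epsilon$ and $\ok=\epsilon^{-1}(1+(2+\epsilon)^{-2})^{1/2}<1.12\,\kappa$. The bound (\ref{old}) multiplies the effect of the small constraint by that of the small gap. It is asymptotic to $\epsilon^{-2}/\sqrt2$ as $\epsilon\to0$.

\emph{Example 2.} Let $p=0$, $n=k=2$, $d=1$ and $X=[t\ \ 0]^T$, so that $\rho=\sqrt{1+t^2}$. Build $[\wV\ V_2]$ from $X$ as in the proof of Lemma \ref{lem:real}, and let $\wA=\diag(\rho,1,0)[\wV\ V_2]^T$. Then $R_1=R_2=0$, $T_1R_3=[I_2\ \ 0]$ and $T_2v_3=\rho$. Therefore $\uk=\kappa=\ok=\rho$. The bound (\ref{old}) equals $\rho^2$, because it combines the large solution with the smallest retained singular value, although the two act in orthogonal directions.

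\section{Conclusion}

Under the assumptions (\ref{ass}), we have enclosed the normwise condition number of the multidimensional TLSE solution between two explicit Kronecker-product-free bounds, for every admissible truncation index. Their quotient is at most $2\sqrt d$, and also at most $2.2\sqrt L$, where $L$ grows only logarithmically with each of $\gamma$ and $\omega$. Thus the compact normwise bounds of \cite{ljw} can be replaced by bounds that are provably close to $\kappa$ on every such problem.

The order $\sqrt L$ is sharp for these bounds, and lower bounds based on one scalar $x^TXy$ cannot do better than order $L^{1/4}$. We have not determined whether another closed formula attains $L^{1/4}$. Mixed and componentwise condition numbers have not been considered here.

\end{document}
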